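# Nearly Optimal Rates of Sparse Linear Regression in the Multi-round Distributed Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $k$-sparse linear regression in $\mathbb R^d$ with an unknown, well-conditioned design covariance. A server and $m$ machines hold $n$ samples each, and each machine sends $B\gtrsim d$ bits in each of $r$ rounds. Existing methods reach the centralized rate by limiting $m$ or by using about $\log m$ rounds, and it was not known what is necessary. For every fixed $r$ and $d\ge k^2n^2$, we show that the minimax squared $\ell_2$-error is
$$\tilde\Theta\left(\frac{k}{mn}+\frac kn\Big(\frac{k}{n+mB/d}\Big)^{r}\right).$$
The lower bound holds for arbitrary protocols, including those that reuse their data. The upper bound is attained in polynomial time by an algorithm in which each machine sends a gradient and a few unlabeled covariates. Hence, up to logarithmic factors, $r$ rounds achieve the centralized rate if and only if $n+mB/d\ge km^{1/r}$.

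## 1 Introduction

Large datasets are often stored on many machines, and communication between them is the main cost of learning. Both the length of the messages and the number of rounds matter. A basic question is how much of each is needed to match an estimator that sees all the data.

For sparse linear regression, the centralized squared error is of order $\frac{k\log d}{mn}$. Two families of methods reach it with $O(d)$ numbers per message. Non-interactive methods average debiased lasso estimates [2, 3]. For a general covariance, their guarantee requires $m\lesssim n/(k^2\log d)$. Interactive methods repeatedly collect gradients and solve a shifted lasso problem at the server [4, 5]. Their guarantee requires $n\gtrsim k^2\log d$ and up to $\log m$ rounds.

These results leave three questions open. First, is a limit on $m$ inherent to one round? Second, must the number of rounds grow with $m$? Third, can one prove that a further round helps at all? The known lower bound [6] counts total bits and does not depend on the number of rounds. The round lower bounds of Arjevani and Shamir [7] restrict the form of the algorithm and do not apply to i.i.d. data. They ask for multi-round bounds without such a restriction.

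Our starting point is the work of Zhu, Ding, Aggarwal, Xu and Wang [1] on local privacy. They identify the covariance as the expensive statistic in one-round sparse regression. They observe that it can be estimated separately from unlabeled data, and that a sparsifying step needs only an $\ell_\infty$ bound on the resulting error. Their lower bound, following [8], uses a random sparse prior to spread an information budget over all coordinates. We develop these ideas under a communication constraint and answer all three questions. Table 1 in the Appendix compares the results.

1. We determine the one-round rate. Up to logarithmic factors, $O(d)$ bits give the centralized rate exactly when $m\lesssim n/k$ or $k\lesssim1$. For larger $m$, $\tilde\Theta(dk)$ bits are necessary and sufficient.

2. We prove a lower bound for every fixed number of rounds. This is the main result. It holds for i.i.d. Gaussian data and assumes nothing about the protocol beyond the length of the machines' messages.

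3. We give a matching polynomial-time algorithm. With $O(d)$-bit messages and $n\ge\tilde\Omega(k^2)$, two rounds replace the $\log m$ rounds of earlier methods.

Related work and all proofs are in the Appendix.

## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. The number of rounds $r$ is fixed. The constants $c,C$ and those hidden in $\lesssim$ and $O(\cdot)$ depend only on $r$. Throughout,
$$\ell=\log(md),\qquad N=n+\frac{mB}{d},$$
and a tilde hides powers of $\ell$.

### 2.1 Problem Setting

Let $\mathcal P$ be the class of distributions of $(x,y)$ with
$$x\sim\mathcal N(0,\Sigma),\quad \tfrac12I\preceq\Sigma\preceq2I,\quad y=\langle x,\theta^*\rangle+\xi,\quad \|\theta^*\|_0\le k,\quad\|\theta^*\|\le d,$$
where $\xi\sim\mathcal N(0,1)$ is independent of $x$. Both $\Sigma$ and $\theta^*$ are unknown. The server holds a dataset $D_0$ and machine $j\in[m]$ holds $D_j$. Each dataset consists of $n$ independent samples.

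In each round the server broadcasts a message of any length, and every machine then replies with $B$ bits. After $r$ rounds the server outputs $\hat\theta$. The parties may share randomness, reuse their data and compute without limit.

**Assumption 1.** For a large enough constant $C_0=C_0(r)$, we have $C_0k\ell\le n\le d$ and $B\ge C_0d$.

**Remark 1.** The first condition says that each machine faces a high-dimensional problem that it can solve to constant accuracy. The second lets it send one vector, as in [2–5]. Our lower bounds also assume $d\ge k^2n^2$. Some condition of this kind is needed, because for $d\le n/2$ averaging local least squares estimates has no bias. We do not claim that $k^2n^2$ is the exact threshold.

## 3 Analysis for the Non-interactive Setting

### 3.1 Lower Bound for One Round

**Theorem 1.** Suppose Assumption 1 holds, $k\ge2$ and $d\ge k^2n^2$. For every one-round protocol there is a distribution in $\mathcal P$ under which, with probability at least $1/2$,
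$$\|\hat\theta-\theta^*\|^2\gtrsim\frac{k\log d}{mn}+\frac{k^2}{nN\ell^8}.$$

**Remark 2.** The hard instance has two hidden groups of covariates. The first is correlated with $y$, but too weakly for a single machine to locate it. The second is uncorrelated with $y$ and correlated with the first, so its regression coefficients are nonzero. The server can learn the first group from the messages. To find the second, it needs covariances with the first group, which the machines did not know to send.

### 3.2 Efficient Non-interactive Algorithm

The estimator of [1] inverts an estimate of $\Sigma$ and then thresholds. Our covariance estimate may have rank far below $d$, so we use the Dantzig selector [9] instead:
$$\mathrm{DS}(\hat\Sigma,z,\delta)\in\arg\min\{\|\theta\|_1:\|\hat\Sigma\theta-z\|_\infty\le\delta\}.$$
We make two further changes. The machines supply the unlabeled data themselves. We also center the problem at the average $\bar\theta$ of the local estimates, so that $\hat\Sigma-\Sigma$ acts only on the short vector $\theta^*-\bar\theta$.

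Let $\mathrm{Rd}_\Delta$ round each coordinate independently and without bias to one of its two neighbors in $\Delta\mathbb Z$. Each party splits its data into $2r+1$ batches of size $n'=\lfloor n/(2r+1)\rfloor$. Put $\beta=\min\{n',\lfloor B/(C_0d)\rfloor\}$ and $N'=n'+m\beta$. For suitable constants $C$, define
$$\varepsilon_0=C\sqrt{k\ell/n},\qquad \delta_\tau=C\Big(\sqrt{\ell/(mn)}+\varepsilon_{\tau-1}\sqrt{\ell/N'}\Big),\qquad\varepsilon_\tau=16\sqrt k\,\delta_\tau .$$

**Algorithm 1: Non-interactive sparse regression**

1. On one batch $(X,y)$, machine $j$ computes $\mathrm{DS}(X^\top X/n',X^\top y/n',C\sqrt{\ell/n})$. It keeps the $k$ largest entries, rounds them to multiples of $1/d$, and sends the result $\theta_j$.
2. On a fresh batch, it computes $g_j=X^\top(y-X\theta_j)/n'$ and sends $\mathrm{Rd}_{1/\sqrt n}(g_j)$.
3. For $\beta$ covariates $x$ from another fresh batch, it sends two independent copies $x',x''$ of $\mathrm{Rd}_1(x)$.
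4. The server adds a fresh batch of its own covariates, with $x'=x''=x$. It lets $\hat\Sigma$ be the average of the $N'$ matrices $x'x''^\top$.
5. Let $\bar\theta$ and $\bar g$ be the averages of the $\theta_j$ and of the rounded gradients. The server outputs $\theta^{(1)}=\mathrm{DS}(\hat\Sigma,\hat\Sigma\bar\theta+\bar g,\delta_1)$.

A machine whose message would exceed $B$ bits sends a fixed string instead.

**Theorem 2.** Under Assumption 1, with probability $1-O(1/d)$,
$$\|\theta^{(1)}-\theta^*\|^2\lesssim\frac{k\ell}{mn}+\frac{k^2\ell^2}{nN}.$$

**Remark 3.** If the server knows $\Sigma$, it can take $\hat\Sigma=\Sigma$, and the second term disappears from the proof. The need for long messages or for interaction therefore comes entirely from the unknown covariance.

## 4 Analysis for the Interactive Setting

### 4.1 Lower Bound for a General Number of Rounds

**Theorem 3.** Suppose Assumption 1 holds, $k\ge r+1$ and $d\ge k^2n^2$. For every $r$-round protocol there is a distribution in $\mathcal P$ under which, with probability at least $1/2$,
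$$\|\hat\theta-\theta^*\|^2\gtrsim\frac{k\log d}{mn}+\frac{k}{n\ell^4}\Big(\frac{k}{N\ell^4}\Big)^r .$$

**Remark 4.** The instance is a chain of $r+1$ hidden groups, and we show that each round uncovers at most one more group. An average information bound, as in [1, 8], does not suffice. A single exposed coordinate can reveal the whole next group, so all coordinates must stay hidden at once.

We achieve this in two steps. While a group is hidden, the messages say little about the sum of its covariates (Lemma 11). Then, for all but $n$ candidates per machine, the evidence for a candidate coordinate is bounded by what the messages say about the neighboring sums (Lemma 12). This last quantity is shared by all coordinates, so one application of Markov's inequality controls them all.

### 4.2 Iterating the Algorithm

**Algorithm 2: Interactive sparse regression**

1. Run Algorithm 1 to obtain $\theta^{(1)}$.
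2. For $\tau=2,\dots,r$, broadcast $\theta^{(\tau-1)}$ and set every $\theta_j=\theta^{(\tau-1)}$. Run steps 2–5 of Algorithm 1 with tolerance $\delta_\tau$ to obtain $\theta^{(\tau)}$.

**Theorem 4.** Under Assumption 1, Algorithm 2 runs in polynomial time and, with probability $1-O(1/d)$,
$$\|\theta^{(r)}-\theta^*\|^2\lesssim\frac{k\ell}{mn}+\frac{k\ell}{n}\Big(\frac{k\ell}{N}\Big)^r .$$

Comparing the two terms in Theorems 3 and 4 gives the following.

**Corollary 5.** Under the conditions of Theorem 3, squared error $O(k\ell/(mn))$ is achievable in $r$ rounds if $N\ge k\ell m^{1/r}$. It is achievable with probability $2/3$ only if $N\gtrsim km^{1/r}/\ell^9$.

**Remark 5.** Take $B=\Theta(d)$ and ignore logarithmic factors. For $r\ge2$, $r$ rounds suffice exactly when $m\le(n/k)^r$ or $m\ge k^{r/(r-1)}$. The number of rounds needed is thus not monotone in $m$, and it peaks near $m=n$. If $n\ge k^2\ell^2$, then $N\ge2\sqrt{nm}\ge k\ell\sqrt m$, so two rounds suffice. The exact logarithmic factors remain open.

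# Appendix

| Method | Rounds | Upper bound | Lower bound |
|---|---|---|---|
| [2, 3] | $1$ | $k^3/n^2$ | – |
| [4] | $r$ | $\frac kn(k^2/n)^r$ | – |
| **This work** | $r$ | $\frac kn(k/N)^r$ | $\frac kn(k/N)^r$ |

**Table 1.** The term added to the centralized squared error, without logarithmic factors. Earlier methods send $O(d)$ real numbers per round.

## A Related Work

**Algorithms.** Sending a local lasso estimate with its gradient appears in [2]. That paper also gives a sharper analysis for a variant based on nodewise regression, which relies on a sparse $\Sigma^{-1}$. Using the server's covariance with a global gradient is the idea of [4, 5]. Pilot samples sent to the server are used in low dimension in [11]. Unbiased rounding with $O(d)$ bits is from [12], and the use of two independent roundings is from [13]. Fonseca and Nadler [10] obtain sublinear messages when the nonzero coefficients are large, which we do not assume. See [21] for a recent survey.

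**Lower bounds.** Braverman et al. [6] show that risk times total communication is $\Omega(kd/n)$. Hiding a signal in a covariance entry appears in [14, 15]. Hiding a regression coefficient behind a sparse covariance perturbation appears in [16]. Our chain is a statistical analogue of the tridiagonal quadratics of [7] and of pointer chasing [17]. The proof also uses the Gaussian rotation of Maurey and Pisier [18] and a leave-one-out argument in the style of the cavity method.

## B Supporting Lemmas

**Lemma 6** (standard; see [20] for (i) and (ii)).

(i) Let $Z_1,\dots,Z_p$ be independent, each a product of two variables with $O(1)$ sub-Gaussian norm. For $1\le u\le p$, their average is within $C\sqrt{u/p}$ of its mean with probability at least $1-2e^{-200u}$.

(ii) A $p\times q$ matrix with independent centered Gaussian entries of variance at most $1$ has norm at most $C(\sqrt p+\sqrt q+u)$ with probability at least $1-2e^{-u^2}$.

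(iii) (Gaussian Poincaré inequality.) If $f$ is $K$-Lipschitz and $g\sim\mathcal N(0,I)$, then $\operatorname{Var}f(g)\le K^2$.

**Lemma 7.** If $g\sim\mathcal N(0,I)$ and $A$ is an event, then $\|\mathbb E[g\mid A]\|^2\le2\log(1/\mathbb P(A))$.

*Proof.* Let $z=\mathbb E[g\mid A]$. By Jensen's inequality, $e^{\|z\|^2}\le\mathbb E[e^{\langle z,g\rangle}\mid A]\le e^{\|z\|^2/2}/\mathbb P(A)$. ∎

**Lemma 8** (the usual analysis of [9]). Suppose $|u^\top(\hat\Sigma-\Sigma)v|\le1/36$ for all $k$-sparse unit vectors $u,v$, and $\|\hat\Sigma\theta^*-z\|_\infty\le\delta$. Then $\|\mathrm{DS}(\hat\Sigma,z,\delta)-\theta^*\|\le16\sqrt k\,\delta$.

*Proof.* Let $e$ be the error. Since $\theta^*$ is feasible, $\|e\|_1\le2\sqrt k\|e\|$ and $\|\hat\Sigma e\|_\infty\le2\delta$. Split $e$ into blocks of $k$ entries in order of magnitude. The block norms sum to at most $\|e\|+\|e\|_1/\sqrt k\le3\|e\|$. Hence $\|e\|^2/4\le e^\top\hat\Sigma e\le4\sqrt k\,\delta\|e\|$. ∎

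## C Omitted Proofs

Theorems 1 and 2 are the case $r=1$ of Theorems 3 and 4.

### C.1 Omitted Proofs in Sections 3.1 and 4.1

**Proof of Theorem 3.** It suffices to prove each term separately. The first is the centralized lower bound of order $k\log(d/k)/(mn)$, obtained by applying Fano's inequality to a sparse packing with $\Sigma=I$ [19]. It dominates the second term when $B>nd$.

So assume $B\le nd$, which gives $m\le N\le2md$. We bound the success probability under a prior, so we may fix the protocol's randomness. By Assumption 1, $\ell$ exceeds any constant we need.

#### Step 1: the hard instance

Let $s=\lfloor k/(r+1)\rfloor$ and $q=\lfloor d/k\rfloor\ge kn^2$. There are *layers* $t=1,\dots,r+1$, each with $s$ *nodes*. Each node $\nu$ has its own *cell* $C_\nu\subset[d]$ of $q$ coordinates, and the cells are disjoint. Draw the planted coordinates $a_\nu\in C_\nu$ independently and uniformly. Put
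$$\lambda_0^2=\frac{s}{n\ell^4},\qquad\lambda^2=\frac{s}{N\ell^4},\qquad\mu^2=\frac{\lambda^2}{s}=\frac1{N\ell^4}.$$
Note that $\lambda\le\lambda_0\le\ell^{-2}$ and $\mu\ge1/(md)$.

Let $E$ be the symmetric matrix indexed by $0,\dots,r+1$ with $E_{01}=\lambda_0$, with $E_{t,t+1}=\lambda$ for $1\le t\le r$, and with all other entries on or above the diagonal zero. Define
$$S=(I+E)^{-1},\qquad\Lambda=\operatorname{diag}(S_{tt})^{1/2},\qquad T=\Lambda(I+E)\Lambda .$$
Then $T$ is tridiagonal and $T^{-1}$ has unit diagonal.

Give $y$ the coordinate $0$. Let $v_0=e_0$, let $v_t=s^{-1/2}\sum_{\nu\in\text{layer }t}e_{a_\nu}$, and let $V=[v_0,\dots,v_{r+1}]$. We take $(y,x)\sim\mathcal N(0,\Gamma)$, where
$$\Gamma=I+V(T-I)V^\top,\qquad\Gamma^{-1}=I+V(T^{-1}-I)V^\top .$$
In this proof a dataset is an $n\times(d+1)$ matrix $X$ with columns $X_b$, and $P_a$ is its law. Let $\eta=X\Gamma^{-1}$, and write $\eta_\nu$ for its column $a_\nu$.

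**Lemma 9.**

(a) The distribution belongs to $\mathcal P$. For $\nu$ in layer $r+1$, $\theta^*$ vanishes on $C_\nu\setminus\{a_\nu\}$ and $|\theta^*_{a_\nu}|\ge\lambda_0\lambda^r/(2\sqrt s)$.

(b) Let $h_t=-s^{-1/2}\sum_{u\ne t}(T^{-1})_{tu}Xv_u$. Given all columns outside the cells of layer $t$, the columns in those cells are independent. Planted columns are $\mathcal N(h_t,I_n)$ and the others are $\mathcal N(0,I_n)$. For $\nu$ in layer $t$, $\eta_\nu=X_{a_\nu}-h_t$. Moreover $h_t\sim\mathcal N(0,\mu_t^2I_n)$, where $0<\mu_t^2\le4/(n\ell^4)$ for all $t$ and $\mu_t\le2\mu$ for $t\ge2$.

(c) Let $\nu$ be in layer $t\ge2$, and let $\kappa=\mu_t^2/(1+\mu_t^2)$. Then $h_t=\kappa X_{a_\nu}+w$, where $w\sim\mathcal N(0,\kappa I_n)$ is independent of the columns in $C_\nu$, and
$$w=\sum_{u:\,|u-t|\le1}c_u\sum_{\nu'\in\text{layer }u,\ \nu'\ne\nu}\eta_{\nu'},\qquad|c_u|\lesssim\mu/\sqrt s .$$

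*Proof.* From $S=I-E+ESE$ we get $0<T_{tt}-1=S_{tt}-1\le2\|Ee_t\|^2$. This is at most $4\lambda_0^2$ for all $t$, and at most $4\lambda^2$ for $t\ge2$.

For (a), $\|T-I\|\lesssim\lambda_0$ gives the eigenvalue bounds. The noise variance is $1/(\Gamma^{-1})_{00}=1$, and $\theta^*=-\sum_{t\ge1}(T^{-1})_{0t}v_t$ is $k$-sparse with norm at most $1$. The cofactor formula gives $|S_{0,r+1}|=\lambda_0\lambda^r/\det(I+E)$, and $\det(I+E)\le1$ by Hadamard's inequality. Finally $\Lambda_{00}\Lambda_{r+1,r+1}\le2$.

Part (b) holds because the diagonal block of $\Gamma^{-1}$ on each layer is the identity. Comparing variances gives $\mu_t^2=(T_{tt}-1)/s$.

For (c), the identity $X=\eta\Gamma$ reads $X_{a_\nu}=(1+\mu_t^2)\eta_\nu+\sum_{\nu'\ne\nu}\Gamma_{a_\nu a_{\nu'}}\eta_{\nu'}$. For $\nu'$ in layer $u$ the coefficient is $(T-I)_{tu}/s$. Substitute $\eta_\nu=X_{a_\nu}-h_t$ and solve for $h_t$. Independence holds because column $b$ of $\eta$ is uncorrelated with $X_{b'}$ for $b'\ne b$. The variance of $w$ is $\mu_t^2-\kappa^2(1+\mu_t^2)=\kappa$. ∎

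#### Step 2: likelihood ratios

Let $\Pi_\tau$ consist of $D_0$ and all replies in rounds $1,\dots,\tau$. It determines the next broadcast. For $j\ge1$, let $A_j^\tau$ be the set of datasets on which machine $j$ gives its recorded replies to the recorded broadcasts. Then $A_j^\tau$ is determined by $(\Pi_{\tau-1},D_j)$. We use the rectangle property of protocols in two forms.

- Given $(a,\Pi_\tau)$, the datasets $D_1,\dots,D_m$ are independent with laws $P_a(\cdot\mid A_j^\tau)$.
- If the law $P$ of every dataset is multiplied by a density $f$, the law of $\Pi_\tau$ is multiplied by $\prod_{j=0}^m\mathbb E_P[f\mid A_j^\tau]$. Here $\mathbb E_P[f\mid A_0^\tau]$ means $f(D_0)$.

Fix a node $\nu$ in layer $t$. Let $Q$ be the law of a dataset after column $a_\nu$ is replaced by independent standard Gaussian noise. It does not depend on $a_\nu$. By Lemma 9(b), planting $\nu$ at $b\in C_\nu$ gives the density
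$$\rho_b=\exp\big(\langle X_b,h_t\rangle-\|h_t\|^2/2\big)$$
with respect to $Q$. Write $\rho_{j,b}$ for its value on $D_j$, and define
$$L_j^\tau(b)=\mathbb E_Q[\rho_b\mid A_j^\tau],\qquad L^\tau(b)=\prod_{j=0}^mL_j^\tau(b).$$
These are functions of $(a_{-\nu},\Pi_\tau)$, where $a_{-\nu}$ lists the other planted coordinates.

Let $\mathbb P$ be the law of the whole experiment. Let $\mathbb Q$ be its law when all datasets are drawn from $Q$. Under $\mathbb Q$, the index $a_\nu$ is uniform and independent of everything else. For $j\ge1$, the density of $(a,\Pi_{\tau-1},D_j)$ under $\mathbb P$ with respect to $\mathbb Q$ is $W_j(a_\nu)$, where
$$W_j(b)=\rho_{j,b}\,L^{\tau-1}(b)/L_j^{\tau-1}(b).\tag{1}$$

Call $b\in C_\nu$ *regular at time $\tau$* if
$$|\log L^\tau(b)|\le1\qquad\text{and}\qquad\sum_{j=0}^m(L_j^\tau(b)-1)^2\le\tfrac14 .$$
Let $\mathcal G_\tau$ be the event that, for every node $\nu$ in layers $t\ge\tau+1$, both $a_\nu$ and at least half of $C_\nu$ are regular at time $\tau$.

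**Lemma 10.** For $0\le\tau\le r$, we have $\mathbb P(\mathcal G_\tau)\ge1-O(1/\ell)$.

This lemma implies the theorem. For $\nu$ in layer $r+1$, let $\hat b_\nu$ maximize $|\hat\theta_b|$ over $C_\nu$. Then
$$\mathbb P(\mathcal G_r,\ \hat b_\nu=a_\nu)=\mathbb E_{\mathbb Q}\big[L^r(a_\nu)\mathbf 1\{\mathcal G_r,\ \hat b_\nu=a_\nu\}\big]\le e/q .$$
So with probability at least $1-O(1/\ell)-es/q\ge1/2$, all $s$ guesses are wrong. A wrong guess forces squared error at least $(\theta^*_{a_\nu})^2/2$ in its cell. The total is at least $\lambda_0^2\lambda^{2r}/8$, as required. It remains to prove Lemma 10.

#### Step 3: typical data

Let $R_{j,t}$ be the maximum of $\rho_{j,b}$ and $1/\rho_{j,b}$ over the columns $b$ in the cells of layer $t$. Given $h_t$, the variable $\log\rho_b$ is $\mathcal N(\pm\|h_t\|^2/2,\|h_t\|^2)$. Hence
$$\mathbb E\rho_b^p=(1-p(p\pm1)\mu_t^2)^{-n/2}\le2\qquad\text{for }|p|\le4\ell .$$
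Bounding a maximum by a sum of $4\ell$-th powers gives
$$\mathbb E\max_jR_{j,t}^4\le(4(m+1)d)^{1/\ell}\lesssim1.\tag{2}$$
This holds under $\mathbb P$, and under $\mathbb Q$ for any node of layer $t$.

Call a dataset *typical* if it satisfies the following.

- **(T1)** For each layer $t$ and each column $b$ in its cells, $\|h_t\|\le1$ and $|\log\rho_b|\le C\mu_t\sqrt{n\ell}$.
- **(T2)** Every covariate column has $|\|X_b\|^2-n|\le C\sqrt{n\ell}$, and any $n$ covariate columns form a matrix of norm at most $C\sqrt{n\ell}$.

Since $n\ge\ell$, Lemma 6 and a union bound show that a dataset is typical with $P_a$-probability at least $1-(md)^{-100}$.

Let $\Theta_j=\mathbf 1\{D_j\text{ is atypical}\}\max_tR_{j,t}^2$. By (2) and Cauchy–Schwarz, $\mathbb E\Theta_j\lesssim(md)^{-50}$. So the event
$$\mathcal E_\tau=\big\{\mathbb E_{P_a}[\Theta_j\mid A_j^\tau]\le(md)^{-20}\text{ for all }0\le j\le m\big\}$$
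has probability $1-O(1/d)$.

Put $\rho_\varnothing=1$ and $L_j^\tau(\varnothing)=1$. For $b\in C_\nu\cup\{\varnothing\}$,
$$L_j^\tau(b)/L_j^\tau(a_\nu)=\mathbb E_{P_a}[\rho_b/\rho_{a_\nu}\mid A_j^\tau].\tag{3}$$
Apply this first with $b=\varnothing$ and then with general $b$. On $\mathcal E_\tau$, for every node in a layer $t\ge2$, we get
$$|L_j^\tau(b)-1|\lesssim\mu\sqrt{n\ell}\le\ell^{-3/2}\qquad\text{for all }j\text{ and }b.\tag{4}$$

#### Step 4: the messages say little about hidden sums

Fix $\tau\ge1$, a layer $u\ge\tau$, a set $G$ of its nodes, and an angle $\phi\in(0,\pi/2)$. Consider a machine $j\ge1$. Let $X^G$ be its columns in the cells of $G$, and let $X'$ be an independent standard Gaussian matrix of the same shape. Let $J$ be the projection of $\mathbb R^n$ onto $h_u^\perp$.

Let $\mathcal O_j$ consist of all columns outside the cells of $G$, together with
$$(I-J)X^G,\qquad(I-J)X',\qquad J(X^G\cos\phi+X'\sin\phi).$$
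Put $Z_j=J(-X^G\sin\phi+X'\cos\phi)$. Then $D_j$ is a function of $(\mathcal O_j,Z_j)$, and the $\rho_{j,b}$ in layer $u$ are functions of $\mathcal O_j$.

The projection $J$ removes the planted mean. So, given $\mathcal O_j$, the columns of $Z_j$ are i.i.d. $\mathcal N(0,J)$. This is true wherever the nodes of $G$ are planted, and also under $Q$ for any $\nu\in G$. Therefore
$$M_j=\mathbb E[Z_j\mid\mathcal O_j,\ D_j\in A_j^\tau]$$
is the same function of $(\Pi_{\tau-1},D_j,X')$ under all these laws. It depends on $a$ only through the layers other than $u$. Write $M_j(b)$ for its column $b$, and define
$$H_j=\sum_{\nu\in G}M_j(a_\nu),\qquad K_j=(I-J)\sum_{\nu\in G}\big(-\eta_\nu\sin\phi+X'_{a_\nu}\cos\phi\big).$$
Finally, average over a uniform subset $G$ of layer $u$ and a uniform angle $\phi$, and set
$$\Xi_j=\sum_{u\ge\tau}\mathbb E_{G,\phi}\,\mathbb E\big[\|H_j\|^2+\|K_j\|^2\mid a,\Pi_\tau\big].$$

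**Lemma 11.** $\mathbb E\big[\mathbf 1_{\mathcal G_{\tau-1}}\sum_{j=1}^m\Xi_j\big]\lesssim sN$.

*Proof.* Fix $u,G,\phi$. Since $I-J$ has rank one, $\sum_j\mathbb E\|K_j\|^2=m|G|\le sN$. It remains to bound
$$U=\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_j\|H_j\|^2\Big],\qquad\mathcal G=\mathcal G_{\tau-1}.$$
In this proof $L$ and $L_j$ refer to time $\tau-1$. Let $H_j^{-\nu}=H_j-M_j(a_\nu)$. Then $U=U_0+\sum_{\nu\in G}U_\nu$, where
$$U_0=\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_j\sum_{\nu\in G}\|M_j(a_\nu)\|^2\Big],\qquad U_\nu=\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_j\langle M_j(a_\nu),H_j^{-\nu}\rangle\Big].$$
For a given $\nu$, let $\chi(b)$ be the value of $\mathbf 1_{\mathcal G}$ when $a_\nu$ is set to $b$.

*Diagonal terms.* By (1), the posterior probability of $a_\nu=b$ given $(a_{-\nu},\Pi_{\tau-1},D_j,X')$ is $W_j(b)/\sum_{b'}W_j(b')$. If $\chi(b)=1$, then $b$ and half of the cell are regular, so this probability is at most $CR_{j,u}^2/q$. Summing over the disjoint cells gives
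$$U_0\lesssim q^{-1}\sum_j\mathbb E\big[R_{j,u}^2\|M_j\|_F^2\big].$$
Condition on $a$, on $\mathcal O_j$ and on the other datasets. Then $R_{j,u}$ is fixed, and $A_j^\tau$ is the part containing $D_j$ in a fixed partition with at most $2^{\tau B}$ parts. By Lemma 7, the conditional mean of $\|M_j\|_F^2$ is at most twice the entropy of this partition, hence at most $2\tau B$. With (2), we obtain $U_0\lesssim mB/q\lesssim sN$.

*Cross terms.* Fix $\nu\in G$. Apply (1) separately for each $j$ and average over $a_\nu$ under $\mathbb Q$. We may then replace $M_j(b)$ by $Z_j(b)$. Indeed, $M_j=\mathbb E_{\mathbb Q}[Z_j\mid a_{-\nu},\Pi_\tau,\mathcal O_j]$, and the other factors are functions of these conditioning variables. This gives
$$U_\nu=\mathbb E_{\mathbb Q}\sum_j\langle z_j,H_j^{-\nu}\rangle,\qquad z_j=\frac1q\sum_{b\in C_\nu}\frac{\alpha(b)}{L_j(b)}\rho_{j,b}Z_j(b),\qquad\alpha(b)=\chi(b)L(b).$$

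Let $Y$ be the $mn\times q$ matrix whose column $b$ stacks the vectors $\rho_{j,b}Z_j(b)$. Put $\omega=q^{-1}\sum_b\chi(b)$ and $R=\max_{j\ge1}R_{j,u}$. When $\chi(b)=1$, regularity gives $\alpha(b)\le e$ and $\sum_j(1/L_j(b)-1)^2\le1$. Writing $1/L_j=1+(1/L_j-1)$, we get
$$\sum_j\|z_j\|^2\le4q^{-2}\|Y\|^2\|\alpha\|^2\lesssim\omega\|Y\|^2/q .$$
By Cauchy–Schwarz,
$$|U_\nu|\lesssim\Big(\mathbb E_{\mathbb Q}\frac{R\|Y\|^2}{q}\Big)^{1/2}\Big(\mathbb E_{\mathbb Q}\frac\omega R\sum_j\|H_j^{-\nu}\|^2\Big)^{1/2}.$$

Given $a$ and all the $\mathcal O_j$, the matrix $Y$ has, in a suitable basis, independent centered Gaussian entries of variance at most $R^2$. By Lemma 6(ii) and (2), the first expectation is $O(1+mn/q)$.

For the second, note that $W_j(b)\gtrsim1/R$ when $\chi(b)=1$. Using (1) to return to $\mathbb P$, the second expectation is at most
$$C\,\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_j\|H_j^{-\nu}\|^2\Big]\lesssim U+U_0 .$$

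Altogether $U\le U_0+Cs\sqrt{(1+mn/q)(U+U_0)}$, and $U\le sU_0$ is finite. Hence $U\lesssim U_0+s^2(1+mn/q)$. This is $O(sN)$, because $s\le N$, $m\le N$ and $q\ge sn$. ∎

#### Step 5: a machine has strong evidence for few columns

Fix a node $\nu$ in a layer $t\ge\tau+1$ and a machine $j\ge1$. Let $\mathcal B_j\subset C_\nu$ be the $n$ columns with the largest values of $|L_j^\tau(b)-1|$, with ties broken by index. This set is a function of $(a_{-\nu},\Pi_{\tau-1},D_j)$.

**Lemma 12.** On $\mathcal E_\tau$, every $b\in C_\nu\setminus\mathcal B_j$ satisfies $(L_j^\tau(b)-1)^2\lesssim\mu^2\ell\,(1+\Xi_j/s)$.

*Proof.* Fix $(a,\Pi_\tau)$ and write $A=A_j^\tau$. Expectations are under $P_a$. Let $\sigma_b$ be the sign of $L_j^\tau(b)-1$. For $b_1\notin\mathcal B_j$, identity (3) gives
$$n|L_j^\tau(b_1)-1|\le\sum_{b\in\mathcal B_j}\sigma_b(L_j^\tau(b)-1)=L_j^\tau(a_\nu)\,\mathbb E\Big[\rho_{a_\nu}^{-1}\sum_{b\in\mathcal B_j}\sigma_b(\rho_b-1)\,\Big|\,A\Big].\tag{5}$$

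For $z\in\mathbb R^n$, let $\bar z$ be its projection onto the unit ball, and define
$$\Phi(z)=\sum_{b\in\mathcal B_j}\sigma_b\Big(\exp\big(\min\{1,\langle X_b,\bar z\rangle-\|\bar z\|^2/2\}\big)-1\Big).$$
Set $\Phi=0$ instead if (T2) fails among the columns of $C_\nu$. The gradient in $\bar z$ has the form $\sum_b\gamma_b(X_b-\bar z)$ with $|\gamma_b|\le e$. By (T2), $\Phi$ is therefore $O(n\sqrt\ell)$-Lipschitz.

With $\kappa$ and $w$ from Lemma 9(c), put $F(z)=|\Phi(\kappa X_{a_\nu}+z)|$. This function depends on the dataset only through $C_\nu$. On typical data, the sum inside the expectation in (5) has absolute value $F(w)$. By (4) and the definition of $\mathcal E_\tau$,
$$n|L_j^\tau(b_1)-1|\lesssim\mathbb E[F(w)\mid A]+n\mu.\tag{6}$$

*An independent copy.* Let $D'\sim P_a$ be independent of everything, with corresponding $\eta'$ and $w'$. Fix the columns of $C_\nu$, satisfying (T2). Then
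$$\mathbb E_{w'}e^{\langle X_b,w'\rangle-\|w'\|^2/2}=(1+\kappa)^{-n/2}\exp\Big(\frac{\kappa\|X_b\|^2}{2(1+\kappa)}\Big)=1+O(\kappa\sqrt{n\ell}+n\kappa^2)=1+O(\mu).$$
The two truncations in $\Phi(w')$ are active with probability $O(e^{-c\ell^4})$, and each exponential has second moment $O(1)$. Thus $|\mathbb E_{w'}\Phi(w')|\lesssim n\mu$. Lemma 6(iii) and $\|\kappa X_{a_\nu}\|\lesssim\mu$ now give
$$\mathbb E[F(w')\mid A]\lesssim n\mu\sqrt\ell.\tag{7}$$

*Rotation.* Let $w_\phi=w\cos\phi+w'\sin\phi$. Given the columns of $C_\nu$ and the event $A$, it has a density, so $F$ is almost surely differentiable at $w_\phi$. Thus
$$F(w)-F(w')=-\int_0^{\pi/2}\langle\nabla F(w_\phi),\dot w_\phi\rangle\,d\phi .$$
Write $\dot\eta_G=\sum_{\nu'\in G}(-\eta_{\nu'}\sin\phi+\eta'_{\nu'}\cos\phi)$. By Lemma 9(c),
$$\dot w_\phi=\sum_{u:\,|u-t|\le1}c'_u\,\mathbb E_G\big[\mathbf 1\{\nu\notin G\}\,\dot\eta_G\big].$$
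Here $G$ is a uniform subset of layer $u$, with $c'_t=4c_t$ and $c'_u=2c_u$ otherwise. All these layers satisfy $u\ge\tau$.

Fix $G$ with $\nu\notin G$. In Step 4, take $X'$ to be the columns of $\eta'$ in the cells of $G$. This matrix is standard Gaussian and independent of the columns of $D'$ outside those cells. Condition on these outside columns and on $\mathcal O_j$. This fixes $F$, because $\nu\notin G$. It also fixes the matrix $D_j\cos\phi+D'\sin\phi$, and hence $w_\phi$.

Now $\dot\eta_G=\sum_{\nu'\in G}Z_j(a_{\nu'})+K_j$. Given also $A$, its conditional mean is $H_j+K_j$. Therefore
$$\big|\mathbb E[\langle\nabla F(w_\phi),\dot\eta_G\rangle\mid A]\big|\lesssim n\sqrt\ell\ \mathbb E\big[\|H_j\|+\|K_j\|\mid A\big].$$
Average over $G$ and $\phi$, sum over $u$, and use $|c'_u|\lesssim\mu/\sqrt s$. This gives
$$\mathbb E[F(w)-F(w')\mid A]\lesssim n\mu\sqrt{\ell\,\Xi_j/s}.$$
Combining it with (6) and (7) proves the lemma. ∎

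#### Step 6: the induction

**Proof of Lemma 10.** At time $0$ we have $L_0^0(b)=\rho_{0,b}$ and $L_j^0(b)=1$ for $j\ge1$. If $D_0$ is typical, every column is regular. So let $\tau\ge1$. We exclude three events.

*First*, by Lemma 11 and Markov's inequality, the probability that $\mathcal G_{\tau-1}$ holds and $\sum_j\Xi_j>sN\ell$ is $O(1/\ell)$.

*Second*, for a node $\nu$ in a layer $t\ge\tau+1$, call $b\in C_\nu$ *popular* if it lies in more than $N\ell/n$ of the sets $\mathcal B_j$. By counting, the popular fraction of the cell is at most $n^2/(q\ell)\le1/2$. By (1), (2) and the independence of $a_\nu$ under $\mathbb Q$,
$$\mathbb P(\mathcal G_{\tau-1},\ a_\nu\in\mathcal B_j)\lesssim\mathbb E_{\mathbb Q}\big[R_{j,t}\mathbf 1\{a_\nu\in\mathcal B_j\}\big]\lesssim n/q .$$
Markov's inequality and a union bound over nodes show that the probability that $\mathcal G_{\tau-1}$ holds and some such $a_\nu$ is popular is $O(kn^2/(q\ell))=O(1/\ell)$.

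Suppose that $\mathcal G_{\tau-1}$ and $\mathcal E_\tau$ hold and neither of these two events occurs. Let $b$ be unpopular. Use (4) for the server and for the machines with $b\in\mathcal B_j$, and Lemma 12 for the others. We obtain
$$\sum_{j=0}^m(L_j^\tau(b)-1)^2\lesssim\mu^2n\ell\Big(1+\frac{N\ell}n\Big)+\mu^2\ell(m+N\ell)\lesssim\mu^2N\ell^2=\ell^{-2}.\tag{8}$$

*Third*, we control the product $L^\tau(b)$. Fix $a$, such a node $\nu$, and $b\in C_\nu\cup\{\varnothing\}$. Let $\psi$ be $(\rho_b/\rho_{a_\nu}-1)\mathbf 1\{\text{typical}\}$ minus its $P_a$-mean. Then $|\psi|\le C\ell^{-3/2}$. Put $x_j=\mathbb E_{P_a}[\psi\mid A_j^\tau]$ and $p=\ell^{3/2}/(2C)$.

Both $1\pm p\psi$ are densities, so $\mathbb E\prod_j(1\pm px_j)=1$ by the rectangle property. Use Markov's inequality and $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. With probability at least $1-2e^{-10\ell}$,
$$\Big|\sum_jx_j\Big|\le p\sum_jx_j^2+10\ell/p.\tag{9}$$
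We exclude the event that (9) fails for some pair $(\nu,b)$, which has probability $O(1/d)$.

On $\mathcal E_\tau$, identity (3) gives $x_j=L_j^\tau(b)/L_j^\tau(a_\nu)-1+O((md)^{-20})$. Let $b$ be unpopular or equal to $\varnothing$. Since $a_\nu$ is unpopular, (8) gives $\sum_jx_j^2\lesssim\ell^{-2}$. Then (9) yields
$$|\log L^\tau(b)-\log L^\tau(a_\nu)|\lesssim\ell^{-1/2}.$$
The choice $b=\varnothing$ shows that $|\log L^\tau(a_\nu)|\lesssim\ell^{-1/2}$. Together with (8), this makes every unpopular column regular at time $\tau$. These columns include $a_\nu$ and half of the cell.

Hence $\mathbb P(\mathcal G_\tau)\ge\mathbb P(\mathcal G_{\tau-1})-O(1/\ell)$. This proves Lemma 10 and Theorem 3. ∎

### C.2 Omitted Proofs in Sections 3.2 and 4.2

**Proof of Theorem 4.** We first ignore the limit on message length. Each statement below fails with probability $O((md)^{-10})$ per party and round, so a union bound gives the claimed probability.

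*Covariance estimates.* Given $x$, the rounding errors are independent, centered and bounded by $1$. So $x'$ and $x''$ are $O(1)$-sub-Gaussian vectors with $\mathbb E\,x'x''^\top=\Sigma$. Take a $\frac14$-net of the unit sphere of each $k$-dimensional coordinate subspace, with at most $(9d)^k$ points in total. Since $N'\ge n'\gtrsim C_0k\ell$, Lemma 6(i) and a union bound over pairs of net points give the first hypothesis of Lemma 8. This applies to every $\hat\Sigma$, and to the local matrices in step 1.

*Local estimates.* Lemma 6(i) gives $\|X^\top(y-X\theta^*)/n'\|_\infty\lesssim\sqrt{\ell/n}$, so Lemma 8 applies. Keeping the $k$ largest entries at most doubles the error, and rounding adds at most $\sqrt k/d$. Thus $\|\theta_j-\theta^*\|\le\varepsilon_0\le1$ for all $j$.

*One round.* Suppose that $\|\theta_j-\theta^*\|\le\varepsilon_{\tau-1}\le1$ for all $j$ at the start of round $\tau$. Condition on the $\theta_j$. The batches used in this round are fresh, and $\mathbb Eg_j=\Sigma(\theta^*-\theta_j)$. Lemma 6(i), with Hoeffding's inequality for the gradient rounding errors, gives
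$$\|\bar g-\Sigma(\theta^*-\bar\theta)\|_\infty\lesssim\sqrt{\frac{\ell}{mn}},\qquad\|(\hat\Sigma-\Sigma)(\theta^*-\bar\theta)\|_\infty\lesssim\varepsilon_{\tau-1}\sqrt{\frac{\ell}{N'}} .$$
So $\theta^*$ is feasible at tolerance $\delta_\tau$, and Lemma 8 gives $\|\theta^{(\tau)}-\theta^*\|\le\varepsilon_\tau$. For large $C_0$ we have $\varepsilon_\tau\le1$. Unrolling the recursion,
$$\varepsilon_r^2\lesssim\frac{k\ell}{mn}+\frac{k\ell}n\Big(\frac{k\ell}{N'}\Big)^r .$$
Since $N'\gtrsim\min\{N,mn\}$ and $(k\ell/(mn))^r\le1/m$, this is the stated bound.

*Message length.* The vector $\theta_j$ takes $O(k\log d)=O(d)$ bits. If $\|z\|\lesssim\Delta\sqrt d$, the integer vector $\mathrm{Rd}_\Delta(z)/\Delta$ has $\ell_1$-norm $O(d)$. It then takes $O(d)$ bits in signed unary code. All covariates satisfy $\|x\|\lesssim\sqrt d$, because $d\ge\ell$.

For a gradient, put $e=\theta^*-\theta_j$, $u=y-X\theta_j$ and $v=1+e^\top\Sigma e\in[1,3]$. Given $u$, the vector $g_j$ is Gaussian with mean $\Sigma e\,\|u\|^2/(vn')$ and covariance at most $2\|u\|^2I/n'^2$. Since $\|u\|^2\lesssim n$, we get $\|g_j\|\lesssim1+\sqrt{d/n}\lesssim\sqrt{d/n}$.

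Each message therefore has $O((1+\beta)d)$ bits, which is at most $B$ for large $C_0$. Every optimization step is a linear program, so the running time is polynomial. ∎
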